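# Budget Allocation Game with Arbitrary Orderings: A Sharp Exponent for Pure Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budget allocation game, advertisers buy units of media channels, and each customer examines the advertisers in a random order. If the order is uniform, the game has a potential and hence a pure Nash equilibrium. Real customers favor some brands, however, and Maehara, Yabe, and Kawarabayashi asked what happens under other distributions.

We answer this question for markets with unit costs and small activation probabilities. Let there be $n$ advertisers, and let one unit activate any given customer with probability at most $\delta$. First, for arbitrary distributions over orderings, there is a pure $(1+O(\delta^{2/3}\log(n/\delta)))$-approximate Nash equilibrium, provided that $\delta\log^3(n/\delta)$ is small. Second, the exponent $2/3$ is optimal, even if all customers share one distribution. Finally, such an equilibrium can be computed efficiently, and all approximate equilibria give nearly the same market shares.

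## 1. Introduction

### 1.1. Background

Alon et al. (2012) described an advertising market by a bipartite graph of *channels* and *customers*. An advertiser distributes a budget over the channels, and each unit activates adjacent customers with given probabilities.

Maehara et al. (2015) introduced competition. In their *budget allocation game*, each customer examines the advertisers in a uniformly random order and buys from the first one who activates her. They proved that this is a potential game with price of anarchy at most 2. They regarded the existence of a pure equilibrium as the main advantage of their model over other models of competitive influence, since it lets an analyst propose a plan from which no advertiser wants to depart.

### 1.2. Motivation

The uniform order says that no customer prefers any brand. Allowing each customer her own distribution over orderings covers all random-utility preferences, such as multinomial, nested, and mixed logit. Maehara et al. noted that their potential does not survive this change, and left the existence of equilibria open.

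Two general methods suggest themselves, and neither suffices. Potentials require sharing rules of a very special form (Gopalakrishnan et al., 2014). Sampling from a mixed equilibrium gives an additive error that grows like $\sqrt n$ (Azrieli & Shmaya, 2013), and an additive error can exceed the entire utility of a small advertiser.

Advertising does have a natural small parameter: a single advertisement rarely converts a given customer. We ask how close to a pure equilibrium this alone allows a market to come. The advertisers themselves need not be small, and their utilities may differ by exponential factors.

### 1.3. Contribution

Let $\delta$ bound the activation probabilities. Our main results are the following.

- With unit costs, every game has a pure $(1+O(\delta^{2/3}\log(n/\delta)))$-approximate Nash equilibrium if $\delta\log^3(n/\delta)$ is below an absolute constant. The bound is independent of the preferences, the budgets, the capacities, and the numbers of channels and customers (Section 5).
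- Some games with $O(\delta^{-2})$ advertisers have no pure $(1+c\delta^{2/3})$-approximate Nash equilibrium, for a constant $c>0$. Thus exact equilibria can fail to exist, and the upper bound is tight up to its logarithm (Section 6).

We also obtain consequences for market analysis.

- The approximate equilibrium can be computed efficiently. Market shares in all approximate equilibria, including coarse correlated ones, are nearly equal (Section 7).
- The existence theorem extends to incomplete information with any correlated prior on finitely many types. Some restriction on costs is necessary (Section 8).

The proofs are collected in Appendix A.

## 2. Notation

### 2.1. Game theory

Let $[n]$ be the set of players, with $n\ge2$. Player $i$ has a strategy set $\mathcal D_i$ and a utility $f_i\ge0$. A configuration $x$ is a pure *$\alpha$-approximate Nash equilibrium* if
$$f_i(z,x_{-i})\le\alpha f_i(x)\qquad(i\in[n],\ z\in\mathcal D_i).$$
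No additive error is allowed. The social utility is $F=\sum_if_i$. We write $z_+=\max\{z,0\}$, $\ln_+z=(\ln z)_+$, and
$$\varphi(z)=z-1+e^{-z}\ge0,\qquad \rho(z)=(z-\lfloor z\rfloor)(\lceil z\rceil-z).$$
Note that $\rho(z)$ is at most the distance from $z$ to any integer.

### 2.2. Dependent rounding

We use the following theorem of Srinivasan (2001). A vector $x\ge0$ with integer sum can be rounded in polynomial time to a random integer vector $\hat x$ with the same sum, with $\mathbb E\hat x=x$ and $\hat x(s)\in\{\lfloor x(s)\rfloor,\lceil x(s)\rceil\}$. For any set of coordinates, the probability that all are rounded up is at most the product of the individual probabilities, and likewise for rounding down.

Let $a$ have entries in $[0,\delta]$, and put $\xi=\langle a,\hat x-x\rangle$ and $w=\sum_sa(s)\rho(x(s))$. By negative correlation, $\mathbb Ee^{\kappa\xi}$ is at most its value under independent rounding. Since $e^z\le1+z+z^2$ for $|z|\le1$,
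$$\mathbb E\xi=0,\qquad\mathbb E|\xi|\le2w,\qquad\mathbb Ee^{\kappa\xi}\le e^{\kappa^2\delta w}\quad(|\kappa|\le1/\delta).\tag{1}$$

## 3. Budget allocation game with arbitrary orderings

Let $S$ be the set of channels and $T$ the set of customers. Customer $t$ has a weight $\nu(t)>0$ and a distribution $\pi_t$ over the orderings of $[n]$. Player $i$ has an integer budget $B_i\ge1$, integer capacities $c_i(s)$, and activation probabilities $p_i(s,t)\in[0,\delta]$. Every unit costs one.

Unspent budget is put on a dummy channel that has unlimited capacity and activates nobody. Thus $\mathcal D_i$ is the set of integer points of
$$\mathcal X_i=\Big\{x_i\in\mathbb R^S:\ 0\le x_i\le c_i,\ \sum_sx_i(s)=B_i\Big\}.$$
Customer $t$ draws $\sigma$ from $\pi_t$, and the players try to activate her in the order $\sigma$ until one succeeds. Define
$$P_i(x_i,t)=1-\prod_s(1-p_i(s,t))^{x_i(s)},\qquad Q_i(x,t)=\mathbb E_{\sigma\sim\pi_t}\prod_{j\prec_\sigma i}(1-P_j(x_j,t)).$$
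The utility of player $i$ is
$$f_i(x)=\sum_t\nu(t)P_i(x_i,t)Q_i(x,t).\tag{2}$$
Uniform $\pi_t$ and unit weights give the unit-cost game of Maehara et al. (2015).

## 4. Fractional relaxation

Formula (2) also defines a *fractional game* on the polytopes $\mathcal X_i$. Each $f_i$ is concave in $x_i$, so this game has a Nash equilibrium (Rosen, 1965). Let $g_i(x)\in\mathbb R^S$ be the gradient of $f_i$ in $x_i$.

Put $a_i(s,t)=-\ln(1-p_i(s,t))$. Throughout, $\delta$ is below a small absolute constant, so $a_i\le2\delta$. Doubling $\delta$ affects only constants, and in the upper bounds we therefore assume $a_i\le\delta$.

Suppose that some players are *frozen* at fixed integer strategies, and call the others *active*. Fix a customer $t$, an ordering, and the outcomes of the frozen players' trials. The active players who precede the first successful frozen player form a *list*; if no frozen player succeeds, it contains all active players. Its weight is $\nu(t)$ times the probability of the ordering and the outcomes. We write $\sum_\ell$ for the weighted sum over lists.

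Consider a list of length $m$ with player $i$ in position $k$. Define
$$y_k=\sum_sa_i(s,t)x_i(s),\quad L_k=\sum_{j\le k}y_j,\quad q_k=e^{-L_k},\quad r_k=q_{k-1}-q_k.$$
We call $y_k$ the *load*. Summing over the lists that contain $i$ gives
$$f_i(x)=\sum_\ell r_k,\qquad g_i(x)(s)=\sum_\ell a_i(s,t)q_k.$$

We shall compare three configurations $x,\hat x,x'$ that agree on the frozen players. Hats and primes mark the corresponding quantities. Put
$$\xi_k=\hat y_k-y_k,\qquad V_k=L'_k-L_k,\qquad\tilde r_k=q_{k-1}(1-e^{-\hat y_k})=r_k+q_k\xi_k-q_k\varphi(\xi_k).$$
For an active player $i$, let
$$\Gamma_i=f_i(x')-f_i(\hat x_i,x'_{-i})-\langle g_i(x),x'_i-\hat x_i\rangle.$$
This is his gain from moving from $\hat x_i$ to $x'_i$, minus the gain predicted by the gradient at $x$.

**Proposition 1.** *We have*
$$\sum_i\Gamma_i=\sum_\ell\Big\{\sum_{k=1}^m\big[\tilde r_k(1-e^{-V_{k-1}})-r_kV_{k-1}+q_k\varphi(\xi_k)\big]-q_m\varphi(V_m)\Big\}.\tag{3}$$
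*In particular, the fractional game is monotone:* $\sum_i\langle g_i(x')-g_i(x),x'_i-x_i\rangle\le0$.

## 5. Existence of approximate pure Nash equilibria

**Theorem 2.** *There are absolute constants $c,C>0$ such that, if $\delta\ln^3(n/\delta)\le c$, every game of Section 3 has a pure $(1+C\delta^{2/3}\ln(n/\delta))$-approximate Nash equilibrium.*

Rounding a fractional equilibrium can perturb a unit load by about $\sqrt\delta$, which is larger than the error we want. We therefore let the players respond to the rounded configuration, subject to a small switching cost, and then round their responses. The task is to show that a relative cost of order
$$h=\delta^{2/3}$$
makes the responses shrink geometrically.

The exponent comes from the following estimate. For $A\subseteq[m]$, let $\partial A=\{k\in A:k-1\notin A\}$.

**Proposition 3.** *Let $\xi_1,\dots,\xi_m$ be independent and satisfy (1) with parameters $w_1,\dots,w_m$. Let $q_1\ge\dots\ge q_m\ge0$ and $0<\mu\le1$. Then*
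$$\mathbb E\max_{A\subseteq[m]}\Big[\sum_{k\in A}q_k(\xi_k-\mu w_k)-h\sum_{k\in\partial A}q_k\Big]\le\frac{\mu}{e^{\mu h/\delta}-1}\sum_kq_kw_k.\tag{4}$$

The coefficient on the right has integral $(\pi^2/6)(\delta/h)^2$ over $\mu>0$. Our choice of $h$ solves $(\delta/h)^2=h$.

We apply this estimate to the level sets of $V$ in (3). The result leaves room for a term that controls large changes in utility (with $0/0=0$):
$$M_i=\frac{(f_i(x)-f_i(x_i,x'_{-i}))_+^2}{4f_i(x)}+\frac12\big(f_i(\hat x_i,x'_{-i})-4f_i(\hat x_i,x_{-i})\big)_+.$$

**Proposition 4.** *Obtain $\hat x$ from $x$ by applying dependent rounding independently to each active player. There are an absolute constant $C_0$ and a random variable $N\ge0$, determined by $\hat x$, such that*
$$\mathbb EN\le C_0\Big[h\sum_{i,s}g_i(x)(s)\rho(x_i(s))+e^{-\delta^{-1/3}/2}\sum_if_i(x)\Big]\tag{5}$$
*and, simultaneously for all fractional $x'$,*
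$$\sum_i(\Gamma_i+M_i)\le2h\sum_{i,s}g_i(x)(s)\,|x'_i(s)-\hat x_i(s)|+N.\tag{6}$$
*The sums run over active players. Moreover,*
$$N\ge\sum_\ell\Big[\sum_kq_k\varphi(\xi_k)+h\sum_kq_k|\xi_k|+h\max_k|\hat q_k-q_k|\Big].\tag{7}$$

We now describe the procedure. Let $\varepsilon=Kh$, where $K$ is an absolute constant fixed in the appendix. The state consists of a configuration $x$, a scale $\theta>0$, and a *bonus* $\beta_i\in\mathbb R^S$ for each active player. The bonus records the distortion caused by earlier switching costs. Write $f_i=f_i(x)$, $g_i=g_i(x)$, and
$$u=\frac{\delta\theta}n,\quad v_i=f_i+u,\quad b_i=B_i\|\beta_i\|_\infty,\quad\bar b_i=8\varepsilon f_i\ln_+\frac{f_i}u,\quad e_i=(b_i-\bar b_i)_+.$$
Thus $\bar b_i$ is the permitted size of the bonus and $e_i$ is its excess. We maintain four conditions on the active players.

- **(I1)** $x_i$ maximizes $\langle g_i+\beta_i,\cdot\rangle$ over $\mathcal X_i$.
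- **(I2)** $\sum_i(v_i/B_i)\sum_s\rho(x_i(s))\le\theta$.
- **(I3)** $\sum_ie_i\le h\theta$.
- **(I4)** $f_i\le\theta/\delta^2$.

> **Algorithm 1** Rounding with switching costs.
>
> 1. Make all players active. Let $x$ be a fractional equilibrium, $\beta=0$, and $\theta=2\sum_t\nu(t)$.
> 2. Round each active $x_i$ independently to $\hat x_i$.
> 3. Freeze each active player with $f_i\ge\theta/\delta$ at $x'_i=\hat x_i$.
> 4. For each remaining active player, scale $\beta_i$ down to $\beta_i^\circ$ with $B_i\|\beta^\circ_i\|_\infty=\min\{b_i,\bar b_i\}$.
> 5. Let their strategies $x'_i$ form a fractional equilibrium for the utilities (8), and define $\beta'_i$ as below.
> 6. If the round is successful, set $(x,\beta,\theta)\leftarrow(x',\beta',\theta/2)$. Otherwise undo lines 2–5.
> 7. If an active player remains, go to line 2. Otherwise return $x$.

The utilities in line 5 are
$$f_i(z)+\langle\beta^\circ_i+\zeta_i,z_i\rangle-\frac{\varepsilon v_i}{B_i}\|z_i-\hat x_i\|_1.\tag{8}$$
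Here $\zeta_i$ is any vector with $\|\zeta_i\|_\infty\le\varepsilon v_i/(2B_i)$. It will absorb the error of a numerical solver, and may be zero in the existence proof. The utilities are concave in $z_i$, so an equilibrium exists.

The first-order conditions of this equilibrium give $\tau_i\in[-1,1]^S$ such that (I1) holds at $x'$ with $\beta'_i=\beta_i^\circ+\zeta_i-(\varepsilon v_i/B_i)\tau_i$. Hence
$$b'_i\le\bar b_i+\tfrac32\varepsilon v_i.\tag{9}$$
A round is *successful* if the new state satisfies (I2)–(I4), and
$$\sum_t\nu(t)|Q_i(x',t)-Q_i(x,t)|\le K\theta\quad\text{for every }i\in[n],\tag{10}$$
$$f_i(\hat x_i,x_{-i})\ge f_i-2b_i-\theta\quad\text{for every newly frozen }i.\tag{11}$$

**Proposition 5.** *Under the assumption of Theorem 2, a round that starts from (I1)–(I4) is successful with probability at least $1/2$, whichever equilibrium and vectors $\zeta_i$ are used in line 5.*

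Theorem 2 follows because a player is frozen only when all later rounds together are negligible at his scale.

## 6. Tightness of the exponent

**Example 6.** Let $k=\lfloor(500\delta)^{-2/3}\rfloor$. Take a multiset $\mathcal J$ of $O(k^2)$ vectors in $\{\pm1\}^k$ such that the coordinates of a random member are unbiased and 4-wise independent (Alon et al., 1986). There are two channels, $+$ and $-$. For each $\chi\in\mathcal J$ there are two customers, $(\chi,+)$ and $(\chi,-)$. All weights, budgets, and capacities are one.

There are $k$ *global* players. Through channel $s$, global player $i$ reaches $(\chi,s\chi_i)$ for every $\chi$. Each $\chi$ also has $k$ *strong* and $k$ *weak* players, who reach only $(\chi,s)$ through channel $s$. The activation probability is $\delta$ for a reached customer and zero otherwise.

All customers use the same distribution. They order the three groups as follows, and order the players uniformly within each group.

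| Order of the groups | Probability |
|---|---|
| strong, global, weak | $1/2$ |
| weak, strong, global | $1/4$ |
| global, weak, strong | $1/4$ |

**Proposition 7.** *For small $\delta$, Example 6 has $O(\delta^{-2})$ players and no pure $(1+c\delta^{2/3})$-approximate Nash equilibrium, where $c>0$ is an absolute constant.*

Intuitively, the global players cannot avoid an imbalance of order $\sqrt k$ in many pairs of customers. The weak players leave the more crowded customer, and the strong players take their places. This exchange hurts the global players who caused the imbalance, so one of them wants to switch.

Let $\alpha(n,\delta)$ be the least factor attainable in all games of Section 3. Adding idle players to the example gives the following.

**Corollary 8.** *If $n\ge C\delta^{-2}$ and $\delta\ln^3(n/\delta)\le c$, for suitable absolute constants, then*
$$c\,\delta^{2/3}\le\alpha(n,\delta)-1\le C\,\delta^{2/3}\ln(n/\delta).$$

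## 7. Computation and prediction

We count operations on real numbers, including $\exp$ and $\ln$, and assume that $Q_i(x,t)$ can be evaluated in polynomially many operations. This holds for explicitly listed distributions. It also holds for the uniform one, where $Q_i=\int_0^1\prod_{j\ne i}(1-zP_j)\,dz$ (Maehara et al., 2015).

**Proposition 9.** *An equilibrium as in Theorem 2 can be found in an expected number of operations polynomial in the input size and $\sum_iB_i$.*

An analyst also needs to know that the predicted shares do not depend much on which equilibrium the market selects. The next result has no condition on $n$, and it covers the outcomes of no-regret learning.

**Proposition 10.** *Let $x^*$ be a fractional equilibrium and $0\le\eta\le1$. Let $x$ be a random integer configuration with $\mathbb Ef_i(z,x_{-i})\le(1+\eta)\mathbb Ef_i(x)$ for all $i$ and $z\in\mathcal D_i$. Then*
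$$\sum_i|\mathbb Ef_i(x)-f_i(x^*)|=O\big(\sqrt{\eta+\delta}\big)\,F(x^*).$$

## 8. Extension of the model

Maehara et al. also asked about incomplete information. Suppose that each advertiser has a private type, from a finite set, which determines his budget, capacities, and activation probabilities. The types follow an arbitrary common prior.

Make each advertiser–type pair a player. For each customer $t$ and type profile $\omega$ of positive probability, create a customer of weight $\nu(t)\Pr(\omega)$ whom only the players realized in $\omega$ can activate. This is a game of Section 3, and its utilities are proportional to the interim utilities.

**Corollary 11.** *Theorem 2 holds for pure Bayes–Nash equilibria, with $n$ the total number of types. The guarantee holds for each type of positive probability separately.*

Theorem 2 also covers arbitrary finite strategy sets if $P_i(x_i,t)\le\delta$ for every strategy: treat each strategy as a channel, with budget one. With arbitrary costs, a bound on the probabilities per unit is not enough.

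**Example 12.** Take three players and three unit-weight customers $t_i$, indexed modulo 3. Customer $t_i$ examines $i-1$ before $i$. Each budget is $B$, where $(1-\delta)^B\le0.01$. Player $i$ has a channel of cost one that reaches $t_i$ and $t_{i+1}$, and a channel of cost $B$ that reaches a private customer of weight $3/(2\delta)$. All nonzero probabilities are $\delta$. The cheap channel yields $P_i(2-P_{i-1})$, and the expensive one yields $3/2$.

Suppose there is a $1.1$-approximate equilibrium. If $i-1$ uses the expensive channel, then $i$ must use the cheap one with $P_i\ge0.9$, so $i+1$ must use the expensive one. This is impossible on a 3-cycle. If nobody uses the expensive channel, then every $P_i\ge0.9$, and every utility is at most $1.1<1.5/1.1$. Hence there is no such equilibrium, however small $\delta$ is.

## 9. Related work

Avigdor-Elgrabli et al. (2015) and Sessa et al. (2019) extended the price of anarchy bound of Maehara et al. (2015) to network propagation and to continuous budgets, respectively. Gopalakrishnan et al. (2014) showed that sharing rules which always guarantee exact pure equilibria are generalized weighted Shapley values.

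For customers who choose in proportion to the players' weights, Deng et al. (2023) studied nonexistence and approximate equilibria. Siialov et al. (2026) obtained $(1+o(1))$-approximate equilibria in related weighted congestion games, using an approximate potential. They fix the resources and let the number of players grow. Fish et al. (2024) studied a related stability question with arbitrary rankings and no activation probabilities; their guarantee is linear in the number of alternatives.

Azrieli and Shmaya (2013) showed that a $\delta$-Lipschitz game with $m$ strategies per player has a pure equilibrium with additive error $O(\delta\sqrt{n\log(mn)})$. Our use of unavoidable sign imbalances in Example 6 follows their Gale–Berlekamp example. To our knowledge, no factor tending to one was previously known for general ordering distributions.

Several ingredients have earlier sources. The relaxation is socially concave in the sense of Even-Dar et al. (2009). Repeated rounding of a shrinking remainder appears in Jiang et al. (2020), and fixing players scale by scale appears in Caragiannis et al. (2011). The maximum in (4) is a weighted form of upward truncated variation (Łochowski, 2011). The quantity $(\delta/h)^2$ has the order of the taut-string energy of Brownian motion (Lifshits & Setterqvist, 2015), and the same balance gives the exponent $2/3$ in total variation denoising (Mammen & van de Geer, 1997).

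## 10. Conclusion

Customer preferences destroy exact pure equilibria in the budget allocation game. With unit costs and small activation probabilities, the worst-case relative loss of stability is $\delta^{2/3}$, up to a logarithm, and a configuration attaining this bound can be computed.

Three questions are left open here. We do not know whether the logarithm is necessary. Our existence proof does not cover $\delta$ larger than about $1/\log^3n$. Finally, Example 12 uses a unit that costs an entire budget, so the same rate may hold for unequal costs that are small relative to the budgets.

## A. Deferred proofs

**Proof of Proposition 1.** Fix a list. Its contributions to the sums of the three terms of $\Gamma_i$ are
$$1-q_me^{-V_m},\qquad\sum_k\tilde r_ke^{-V_{k-1}},\qquad\sum_kq_k(V_k-V_{k-1}-\xi_k).$$
Summation by parts gives
$$\sum_kq_k(V_k-V_{k-1})=\sum_kr_kV_{k-1}+q_mV_m.\tag{12}$$
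Substituting $q_k\xi_k=\tilde r_k-r_k+q_k\varphi(\xi_k)$ and $\sum_kr_k=1-q_m$ yields (3).

If $\hat x=x$, the right side of (3) is $-D$, where
$$D=\sum_\ell\Big[\sum_kr_k\varphi(V_{k-1})+q_m\varphi(V_m)\Big]\ge0.\tag{13}$$
In this case concavity gives $\Gamma_i\ge\langle g_i(x')-g_i(x),x_i'-x_i\rangle$, which proves monotonicity. □

**Proof of Proposition 3.** Set $Z_0=0$ and
$$U_k=Z_{k-1}+\xi_k-\mu w_k,\qquad Z_k=\min\{h,(U_k)_+\},\qquad O_k=(U_k-h)_+.$$
Then $\xi_k-\mu w_k\le Z_k-Z_{k-1}+O_k$. Since $0\le Z_k\le h$ and $q$ is nonincreasing, summation by parts gives $\sum_{k=j}^{j'}q_k(Z_k-Z_{k-1})\le hq_j$. Applying this to each maximal interval of $A$ shows that the maximum in (4) is at most $\sum_kq_kO_k$.

Let $\kappa=\mu/\delta$ and
$$\Psi(z)=\frac{e^{\kappa z}-1-\kappa z}{\kappa(e^{\kappa h}-1)}.$$
This function is convex and nonnegative, with $\Psi(0)=0$ and $\Psi'(h)=1$. Hence $\Psi(Z_k)+O_k\le\Psi(U_k)$. By (1) and independence, $\mathbb Ee^{\kappa U_k}\le\mathbb Ee^{\kappa Z_{k-1}}$. Therefore
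$$\mathbb EO_k\le\mathbb E\Psi(Z_{k-1})-\mathbb E\Psi(Z_k)+\frac{\mu w_k}{e^{\kappa h}-1}.$$
Multiply by $q_k$ and sum. The terms involving $\Psi$ have a nonpositive sum, because $q$ is nonincreasing and $\Psi(Z_0)=0$. □

**Proof of Proposition 4.** Fix a list. For the player $i$ in position $k$, let $w_k=\sum_sa_i(s,t)\rho(x_i(s))$. The $\xi_k$ are independent and satisfy (1), and so do the $-\xi_k$. Also $w_k\le y_k$, so $r_k=q_k(e^{y_k}-1)\ge q_kw_k$. Define
$$G_k(V)=\tilde r_k(1-e^{-V})-r_kV+\frac{r_k}4(1-e^{-V})_+^2+\frac{\tilde r_k}2(e^{-V}-4)_+.$$
We have $f_i(x_i,x'_{-i})=\sum_\ell r_ke^{-V_{k-1}}$, $f_i(\hat x_i,x'_{-i})=\sum_\ell\tilde r_ke^{-V_{k-1}}$, and $f_i(\hat x_i,x_{-i})=\sum_\ell\tilde r_k$. Thus (3) and the Cauchy–Schwarz inequality give
$$\sum_i(\Gamma_i+M_i)\le\sum_\ell\sum_k\big[G_k(V_{k-1})+q_k\varphi(\xi_k)\big].\tag{14}$$

*Level sets.* For $\lambda>0$, let $\mu=\min\{\lambda,1\}/2$. Since $\tilde r_k-r_k\le q_k\xi_k$,
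$$G'_k(\lambda)=e^{-\lambda}\Big[\tilde r_k-r_k-r_k(e^\lambda-1)+\frac{r_k}2(1-e^{-\lambda})\Big]\le e^{-\lambda}q_k(\xi_k-\mu w_k).$$
Let $\gamma=\min\{e^\lambda,2\}$, so that $1-1/\gamma\ge\mu$. For almost every $\lambda$,
$$-G'_k(-\lambda)\le r_k-\gamma\tilde r_k\le\gamma q_k\big(-\xi_k-\mu w_k+\varphi(\xi_k)\big).$$

Let $J^+_\lambda\ge0$ be the maximum in (4). Let $J^-_\lambda\ge0$ be the same maximum for $-\xi$, restricted to the suffix $\{k:L_k>\lambda\}$. Neither depends on $x'$.

Put $A_\lambda^\pm=\{k:\pm V_{k-1}>\lambda\}$. Since $V_{k-1}\ge-L_{k-1}$, the set $A^-_\lambda$ lies in that suffix. Since $G_k(0)=0$,
$$\begin{aligned}\sum_kG_k(V_{k-1})&=\int_0^\infty\Big[\sum_{k\in A^+_\lambda}G'_k(\lambda)-\sum_{k\in A^-_\lambda}G'_k(-\lambda)\Big]d\lambda\\&\le\int_0^\infty\Big[e^{-\lambda}J_\lambda^++2J^-_\lambda+2h\!\!\sum_{k\in\partial A^+_\lambda\cup\partial A^-_\lambda}\!\!q_k\Big]d\lambda+2\sum_kL_kq_k\varphi(\xi_k).\end{aligned}$$
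If $k\in\partial A^\pm_\lambda$, then $k\ge2$ and $\pm\lambda$ lies between $V_{k-2}$ and $V_{k-1}$. Hence the boundary term integrates to at most
$$2h\sum_kq_k|y'_k-y_k|\le2h\sum_kq_k|y'_k-\hat y_k|+2h\sum_kq_k|\xi_k|.$$
Together with (14), this proves (6) and (7) for $N=\sum_\ell N_\ell$, where
$$N_\ell=\int_0^\infty(e^{-\lambda}J^+_\lambda+2J^-_\lambda)\,d\lambda+\sum_kq_k\big[(1+2L_k)\varphi(\xi_k)+2h|\xi_k|\big]+h\max_k|\hat q_k-q_k|.$$

*Expectation.* The coefficient in (4) has integral $O(\delta^2/h^2)=O(h)$ over $0<\lambda\le1$. For $\lambda>1$ it equals $\frac12(e^{\delta^{-1/3}/2}-1)^{-1}=O(\delta)$. Thus the integral in $N_\ell$ has expectation $O(\sum_kq_kw_k(h+\delta L_k))$.

By (1), $\mathbb E|\xi_k|\le2w_k$ and $\mathbb E\varphi(\xi_k)\le\delta w_ke^{\delta w_k}$. Telescoping the products gives
$$\max_k|\hat q_k-q_k|\le\sum_k\hat q_{k-1}e^{-y_k}|e^{-\xi_k}-1|.$$
Here $\hat q_{k-1}$ is independent of $\xi_k$, its mean is at most $q_{k-1}e^{\delta L_{k-1}}$, and $|e^{-\xi}-1|\le|\xi|+\varphi(\xi)$. Altogether,
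$$\mathbb EN_\ell=O\Big(\sum_kq_kw_k(h+\delta L_k)e^{\delta L_k}\Big).$$

A term with $L_k\le\delta^{-1/3}$ is $O(hq_kw_k)$. For the other terms, use $h+\delta L\le e^{\delta L}$ and $\delta\le1/8$. Their sum is at most
$$e^{-\delta^{-1/3}/2}\sum_ky_ke^{-L_k/4}\le4e^{-\delta^{-1/3}/2}(1-q_m).$$
Summing over the lists gives (5). □

**Proof of Proposition 5.** Put $C_1=8C_0+3$, $K=80C_1$, and $R=1+\ln(2n/\delta^3)$. By taking $c$ in Theorem 2 small, we may assume that $h$ and $\varepsilon R^2$ are below any required absolute constant, and that $e^{-\delta^{-1/3}/2}\le\delta^3/n$. By (I4),
$$\bar b_i\le8\varepsilon Rf_i\le f_i/10,\qquad f_i+2b_i\le2v_i+2e_i.\tag{15}$$

*Consequences of (I1).* Concavity gives
$$f_i(z,x_{-i})\le f_i+2b_i\qquad(z\in\mathcal X_i).\tag{16}$$
There is a multiplier $\Lambda_i$ such that $g_i(s)+\beta_i(s)$ is at least $\Lambda_i$ when $x_i(s)>0$, and at most $\Lambda_i$ when $x_i(s)<c_i(s)$. Concavity and $f_i(0,x_{-i})=0$ give $\langle g_i,x_i\rangle\le f_i$, so $\Lambda_iB_i\le f_i+b_i$. Therefore
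$$g_i(s)\le(g_i(s)+\beta_i(s)-\Lambda_i)_++\frac{f_i+2b_i}{B_i},\tag{17}$$
and the first term vanishes if $x_i(s)<c_i(s)$. Coordinates with $g_i(s)+\beta_i(s)\ne\Lambda_i$ are at a bound, so rounding does not change them.

Since $\sum_s\rho(x_i(s))\le B_i$, conditions (I2) and (I3), with (15) and (17), imply $\sum_{i,s}g_i(s)\rho(x_i(s))\le3\theta$. Now (5) and (I4) give $\mathbb EN\le4C_0h\theta$. With probability at least $1/2$ we thus have $N\le8C_0h\theta$. We show that the round is then successful.

*The responses are small.* For each player active at the start of the round, put $\Delta_i=x'_i-\hat x_i$, $d_i=\|\Delta_i\|_1/B_i\le2$, and
$$A_i=-\langle g_i+\beta_i,\Delta_i\rangle=\sum_s|g_i(s)+\beta_i(s)-\Lambda_i|\,|\Delta_i(s)|.$$
Compare $x'_i$ with $\hat x_i$ in (8), and use $B_i\|\beta_i-\beta_i^\circ\|_\infty=e_i$. This gives
$$\Gamma^*_i:=\Gamma_i+2e_i\ge A_i+\varepsilon v_id_i/2.\tag{18}$$
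The same holds for a newly frozen player, whose $\Delta_i$ is zero. By (15) and (17),
$$X:=\sum_{i,s}g_i(s)|\Delta_i(s)|\le\sum_i(A_i+2v_id_i+4e_i).$$
As $K\ge16$ and $h\le1/8$, we get $2hX\le\sum_i(\Gamma_i^*/2+e_i)$. Substitution into (6) yields
$$\sum_i(\Gamma^*_i/2+M_i)\le N+3\sum_ie_i\le C_1h\theta.\tag{19}$$
From (18) and (19), $\sum_iv_id_i\le\theta/20$ and $X\le\theta$.

*Conditions (I2) and (I4).* We have $\langle g_i,\Delta_i\rangle\le2b_i$. By (16), $f_i(\hat x_i,x'_{-i})\le4(f_i+2b_i)+2M_i$. Hence
$$f'_i=\Gamma_i+\langle g_i,\Delta_i\rangle+f_i(\hat x_i,x'_{-i})\le5f_i+z_i,\qquad z_i:=10e_i+\Gamma_i^*+2M_i.$$
By (19), $\sum_iz_i\le(10+2C_1)h\theta\le\theta/8$. With $v_i'=f_i'+u/2$, it follows that
$$\sum_iv'_id_i\le5\sum_iv_id_i+2\sum_iz_i\le\theta/2.\tag{20}$$
Since $\rho(x'_i(s))\le|\Delta_i(s)|$, the new state satisfies (I2). A player who stays active has $f'_i\le5\theta/\delta+\theta\le\theta/(2\delta^2)$, which is (I4).

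*Condition (I3).* Let $i$ stay active. If $f_i<u$, then (9) gives $e'_i\le3\varepsilon u$.

Otherwise (9) gives $b'_i\le\bar b_i+3\varepsilon f_i\le11\varepsilon Rf_i$. The new permitted size $\bar b_i'$ is the value at $f_i'$ of the convex nondecreasing function $f\mapsto8\varepsilon f\ln_+(2f/u)$. At $f_i$, this function has value at least $\bar b_i+5\varepsilon f_i$ and slope at most $8\varepsilon R$. Thus
$$\bar b'_i\ge\bar b_i+5\varepsilon f_i-8\varepsilon R(f_i-f_i')_+.$$
Let $l_i=(f_i-f_i(x_i,x'_{-i}))_+$. Applying (16) at $x'$ gives $f_i-f_i'\le l_i+2b_i'$. Therefore
$$e'_i\le(8\varepsilon Rl_i+176\varepsilon^2R^2f_i-2\varepsilon f_i)_+\le\varepsilon(8Rl_i-f_i)_+\le\frac{16\varepsilon R^2l_i^2}{f_i}\le64\varepsilon R^2M_i.$$
Summing over both cases, $\sum_ie'_i\le3\varepsilon\delta\theta+64\varepsilon R^2C_1h\theta\le h\theta/2$.

*Conditions (10) and (11).* In each list, $1-e^{-z}\le z$ gives
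$$q_k-q'_k\le\sum_jq_j|y'_j-y_j|,\qquad q'_k-\hat q_k\le\sum_jq_j'(\hat y_j-y'_j)_+.$$
For any player, the left side of (10) is at most $\sum_\ell\max_k|q'_k-q_k|$. By (7), this is at most
$$X+N/h+\sum_{i,s}g_i(x')(s)(-\Delta_i(s))_+.$$
If $\Delta_i(s)<0$, then $i$ stays active and $x_i'(s)<c_i(s)$. Apply (17) at $x'$, and use $b_i'\le v_i$ and (20). The last sum is then at most $\sum_i(v_i'+2v_i)d_i\le\theta$. The total is at most $(2+8C_0)\theta\le K\theta$, which is (10).

Finally, $\langle g_i+\beta_i,\hat x_i-x_i\rangle=0$, so
$$f_i(\hat x_i,x_{-i})=f_i+\langle g_i,\hat x_i-x_i\rangle-\sum_\ell q_k\varphi(\xi_k)\ge f_i-2b_i-N.$$
Since $N\le\theta$, this gives (11). □

**Proof of Theorem 2.** Discard the players who cannot activate any customer, since they affect nobody. Against any opponents, every other player can obtain at least
$$f_{\min}=\nu_{\min}\,p_{\min}\exp\Big(-\delta\sum_jB_j\Big),$$
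where $\nu_{\min}$ is the least weight and $p_{\min}$ the least positive probability.

The initial state of Algorithm 1 satisfies (I1)–(I4), because $\sum_iv_i\le\theta/2+\delta\theta$. By Proposition 5, a successful round is always available, and each one halves $\theta$. While player $i$ is active, (16) gives $f_{\min}\le f_i+2b_i\le4\theta/\delta^2$. Hence all players are frozen after finitely many successful rounds, at an integer configuration $x^\infty$.

Consider the round in which $i$ is frozen, so that $\theta\le\delta f_i$. By (2) and (10), this round and all later ones change $f_i(z,\cdot)$ by at most $2K\theta$ in total, for every $z$. By (16) and (11),
$$f_i(z,x^\infty_{-i})\le f_i+2b_i+2K\theta,\qquad f_i(x^\infty)\ge f_i-2b_i-(2K+1)\theta.$$
Since $b_i\le8\varepsilon Rf_i+h\theta$, the ratio of these bounds is $1+O(\varepsilon R)=1+O(\delta^{2/3}\ln(n/\delta))$. □

**Proof of Proposition 7.** There are $k+2k|\mathcal J|=O(\delta^{-2})$ players. Consider a pure $(1+\eta)$-approximate equilibrium. Every player buys a channel, since otherwise his utility is zero and he could make it positive. Let $s_i=\pm1$ be the channel of player $i$.

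At most $3k$ players reach any customer. The Bonferroni inequalities therefore give
$$0\le Q_i(x,t)-\Big(1-\delta\sum_{j\ne i:\ j\text{ reaches }t}\Pr[j\prec i]\Big)\le5k^2\delta^2.$$
A strong player precedes a global one with probability $3/4$, and a global player precedes a weak one with probability $3/4$. Every other pair is in either order with probability $1/2$.

For each $\chi$, let $Z=\sum_{i\text{ global}}s_i\chi_i$. Let $U$ and $W$ be the sums of $s_i$ over the strong and the weak players of $\chi$, respectively. Put $\tau=\eta/\delta+5k^2\delta+1/2$. Comparing each player's two channels, and using $Q_i\le1$, we obtain
$$\begin{aligned}s_i\big[(U+W)/2+Z/4\big]&\le\tau&&(i\text{ strong}),\\s_i\big[(U+W)/2+3Z/4\big]&\le\tau&&(i\text{ weak}),\\\mathbb E_\chi\,s_i\chi_i\big[Z/2+3U/4+W/4\big]&\le\tau&&(i\text{ global}).\end{aligned}$$
The term $1/2$ in $\tau$ accounts for the player's own contribution to the bracket. Let $Y=Z/2+3U/4+W/4$. Summing over the global players gives $\mathbb E_\chi ZY\le k\tau$.

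Suppose $Z>4\tau$. If the first bracket were below $-\tau$, all strong players would choose $+$, and that bracket would be at least $Z/4>0$. Hence it is at least $-\tau$. The second bracket then exceeds $\tau$, so $W=-k$. The bound on the first bracket now gives $U\ge k-2\tau-Z/2\ge k-Z$. Thus $Y\ge k/2-Z/4\ge k/4$.

By symmetry, $ZY\ge k|Z|/4$ whenever $|Z|>4\tau$. If $|Z|\le4\tau$, then $ZY\ge-k|Z|\ge k|Z|/4-5k\tau$. It follows that $\mathbb E|Z|\le24\tau$.

On the other hand, 4-wise independence gives $\mathbb EZ^2=k$ and $\mathbb EZ^4\le3k^2$. By Hölder's inequality, $\mathbb E|Z|\ge\sqrt{k/3}$, so $\tau\ge\sqrt k/42$. Our choice of $k$ gives $5k^2\delta\le\sqrt k/100$, and $1/2\le\sqrt k/200$ for small $\delta$. Hence $\eta\ge\delta\sqrt k/120=\Omega(\delta^{2/3})$. □

**Proof of Proposition 9.** The proof of Theorem 2 bounds the number of successful rounds by $O(\log(\sum_t\nu(t)/(\delta^2f_{\min})))$, which is polynomial. Each needs at most two attempts in expectation. The test in line 6 and the gradients $g_i(x)(s)=\sum_t\nu(t)a_i(s,t)(1-P_i)Q_i$ can be computed from the values $Q_i$. It remains to implement lines 1 and 5.

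We use the following fact (Nemirovski et al., 2010). Given a bounded monotone map $\Phi$ on an explicitly described polytope, the ellipsoid method finds a feasible $z^0$ with $\langle\Phi(y),z^0-y\rangle\le\eta$ for all feasible $y$. The number of operations and evaluations of $\Phi$ is polynomial in the description size and $\log(2+\sup\|\Phi\|/\eta)$.

For line 5, let
$$H(z)=\sum_i\Big[\frac{\varepsilon v_i}{B_i}\|z_i-\hat x_i\|_1-\langle\beta_i^\circ,z_i\rangle\Big],$$
and let $\Phi$ be $-g$ plus a subgradient of $H$. This map is monotone by Proposition 1. For a feasible $z$, take $y=z^0+\sqrt\eta\,(z-z^0)$. Convexity of $H$ and Lipschitz continuity of $g$ and $H$ give
$$\langle g(z^0),z-z^0\rangle-H(z)+H(z^0)\le\Theta\sqrt\eta,$$
where $\log\Theta$ is polynomially bounded.

Let $x'$ maximize $\langle g(z^0),z\rangle-H(z)-\|z-z^0\|_2^2/2$. This problem is separable and piecewise quadratic, with one equation per player, so sorting its breakpoints gives the exact solution and multipliers. Comparison with $z^0$ gives $\|x'-z^0\|_2^2\le2\Theta\sqrt\eta$.

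The first-order conditions for $x'$ are exactly the equilibrium conditions for (8) with
$$\zeta=g(z^0)-g(x')-(x'-z^0).$$
Since $v_i\ge\delta\theta/n$, a polynomial value of $\log(1/\eta)$ makes $\zeta$ as small as required. Line 1 is handled in the same way with $H=0$, taking $\beta=\zeta$ small enough for (I3). □

**Proof of Proposition 10.** Write $F^*=F(x^*)$ and $\gamma=\eta+\delta$. Apply Proposition 1 with all players active to the triple $(x^*,x^*,x)$. Since $\langle g_i(x^*),x_i-x_i^*\rangle\le0$, the quantity $D$ of (13) satisfies
$$D\le\sum_i\big[f_i(x_i^*,x_{-i})-f_i(x)\big].$$
If $x_i^*$ is rounded, (1) gives $\mathbb E(1-e^{-\hat y})\ge1-e^{-(1-\delta)y}\ge(1-\delta)(1-e^{-y})$ for each of its loads. Using the rounded vector as a deviation, we obtain
$$(1-\delta)\,\mathbb Ef_i(x^*_i,x_{-i})\le(1+\eta)\,\mathbb Ef_i(x).\tag{21}$$
Thus $\mathbb ED=O(\gamma)\,\mathbb EF(x)$.

The sum of (12) over the lists is $\sum_i\langle g_i(x^*),x_i-x_i^*\rangle\le0$. Since $\varphi(V)\ge V^2/2$ for $V\le0$, the Cauchy–Schwarz inequality gives
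$$F(x)-F^*\le\sum_\ell q_mV_m\le-\sum_\ell\sum_kr_kV_{k-1}\le\sqrt{2F^*D}.$$
Together with the bound on $\mathbb ED$, this yields $\mathbb EF(x)=O(F^*)$. Hence $\mathbb ED=O(\gamma)F^*$ and $\mathbb EF(x)-F^*\le O(\sqrt\gamma)F^*$.

For $V\ge0$ we have $\varphi(V)\ge(1-e^{-V})^2/2$. Therefore
$$\sum_i\big(f_i(x^*)-f_i(x_i^*,x_{-i})\big)_+\le\sum_\ell\sum_kr_k(1-e^{-V_{k-1}})_+\le\sqrt{2F^*D}.$$
With (21), this gives $\sum_i(f_i(x^*)-\mathbb Ef_i(x))_+=O(\sqrt\gamma)F^*$. The sum in the proposition equals twice this quantity plus $\mathbb EF(x)-F^*$. □
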